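\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,mathrsfs}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\SigS}{\mathscr{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Q}{\textit{Q.E.D.}}

\title{List Recovery of Signals by Lipschitz Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Jiang, Ahn and Wang showed that one Lipschitz hypothesis can recover a set of signals from their observations exactly when every two of the signals satisfy a Lipschitz inequality. We ask what follows if, among any $k+1$ signals, some two satisfy it. This condition is necessary for recovery by a list of $k$ hypotheses. We prove that it is sufficient for recovery by a finite list once the Lipschitz constant is enlarged by any factor $\lambda>1$. For a fixed number $M\geq2$ of measurements and large $\lambda$, the worst-case length of the list is $k^{1+\Theta(1/\lambda)}$, up to a power of $\log k$. The upper bound holds for every operator, linear or not, and does not depend on the dimension of the signals. Both losses are unavoidable already for a projection from $\R^4$ to $\R^2$: no fixed $\lambda$ gives lists of length $O(k)$, and for $\lambda=1$ the length is unbounded even when $k=2$.
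\end{abstract}

\section{Introduction}

An observation often determines a signal only up to a few alternatives. In phase retrieval, for instance, $x$ and $-x$ produce the same data. No single model can then be correct on all signals, and a common remedy is to train several models and require that one of them be correct on each signal \cite{mcl}.

For a single model, Jiang, Ahn and Wang \cite{jaw} characterized robust recovery by a test on pairs. A set of signals observed through an operator $A$ can be recovered by an $\omega$-Lipschitz hypothesis if and only if
\begin{equation}
\|x-x'\|\leq\omega\|Ax-Ax'\| \label{lip}
\end{equation}
for all $x,x'$ in the set. They call such sets Lipschitz sets, and point out that one operator has many of them, each describing its own signal structure.

This paper asks whether a similar test recognizes a union of a few Lipschitz sets. If $k$ hypotheses suffice, then among any $k+1$ signals two are recovered by the same hypothesis, and these two satisfy \eqref{lip}. Suppose that a set passes this test on $(k+1)$-tuples. How many hypotheses does it need, and how robust can they be?

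With one measurement, $k$ hypotheses suffice by Dilworth's theorem. With $M\geq2$ measurements, we show that the answer depends on the factor $\lambda$ by which the hypotheses may exceed the constant $\omega$. For $\lambda=1$ there is no bound in terms of $k$ (Theorem~3). For every $\lambda>1$ there is a polynomial bound (Theorem~2). The best exponent is always larger than $1$, and it tends to $1$ at the exact rate $1/\lambda$ (Theorems~1 and~3).

These results extend the characterization in \cite{jaw} from one hypothesis to lists, and they quantify how the length of a list trades against its robustness. The upper bounds need no continuity of $A$, and they involve neither the number of signals nor their dimension.

The proofs are collected in the Appendix.

\section{Related Work}

Covering a set by Lipschitz sets amounts to covering it by Lipschitz graphs. For graphs of dimension one or codimension one, this is done with the theorems of Dilworth \cite{dilworth} and Mirsky \cite{mirsky} on partial orders; see Alberti, Cs\"ornyei and Preiss \cite{acp} and Marchese \cite{marchese}. Property~2 below is this known argument. Related questions on large Lipschitz subsets of $n$-point sets are studied in \cite{szabo,matousek}. When dimension and codimension are both at least two, the partial order is no longer available.

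The closest general bound that we know in that case is due to Tomon \cite{tomon}: a semilinear graph of bounded complexity with $n$ vertices and clique number $k$ has chromatic number at most $\alpha k^{\beta}(\log n)^{\gamma}$. It applies to our problem for $\lambda>1$ after the Euclidean norms are approximated by polyhedral ones, and $\alpha,\beta,\gamma$ then depend on $\lambda$ and on both dimensions. For general semilinear graphs the dependence on $n$ cannot be removed. For our problem we remove it, so that infinite signal sets are covered. We also remove the dependence on the signal dimension, and find the order of $\beta-1$.

Several of our tools are borrowed. Random nested partitions with padded points were used by Mendel and Naor \cite{mn} to find subsets of size $n^{1-O(1/\lambda)}$ that are within distortion $\lambda$ of an ultrametric; see also \cite{nt}. Our shifted grids are those of Chan \cite{chan}. The additional ingredients here are Lemmas~1 and~2, which make the loss a power of $k$ instead of a power of $n$. For the lower bounds, Schioppa \cite{schioppa} used iterated double covers to construct a normal current in $\R^4$ with purely $2$-unrectifiable support. Theorem~3(i) uses a finite version of that mechanism, amplified by substitution as in \cite{blmn}. Theorem~3(ii) gives a new geometric realization of Burling's recursion \cite{burling}, in the form with probes due to Pawlik et al.\ \cite{pawlik}.

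\section{List Recovery}

\textbf{Problem Definition.}
Let $A:\R^N\to\R^M$ be any map. We write $Ax$ for the observation of the signal $x$, also when $A$ is nonlinear. Norms are Euclidean, and no relation between $M$ and $N$ is assumed. A hypothesis is a map $G:\R^M\to\R^N$. As in \cite{jaw}, a set is $(A^{-1},\omega)$-Lipschitz if all its pairs satisfy \eqref{lip}. We fix $\omega>0$ and write
\begin{equation}
d(x,x')\triangleq\|x-x'\|,\qquad \rho(x,x')\triangleq\omega\|Ax-Ax'\|,\qquad D\triangleq d+\rho .
\end{equation}
Thus $d$ and $D$ are metrics and $\rho$ is a pseudometric.

\textbf{Definition 1.}
Two signals \emph{conflict} if $d(x,x')>\rho(x,x')$. A \emph{clique} is a set of pairwise conflicting signals. The \emph{width} $w(\SigS)$ of a set $\SigS\subseteq\R^N$ is the supremum of the sizes of its cliques.

So $w(\SigS)\leq k$ means that among any $k+1$ signals of $\SigS$ some two satisfy \eqref{lip}. The sets of width at most $1$ are the $(A^{-1},\omega)$-Lipschitz sets.

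\textbf{Definition 2.}
A list of hypotheses $G_1,\dots,G_n$ \emph{recovers $\SigS$ to precision} $\epsilon\geq0$ if
\[
\min_j\|G_j(Ax)-x\|\leq\epsilon\quad\textrm{for all }x\in\SigS.
\]
For $\lambda\geq1$, let $\chi_\lambda(\SigS)$ be the least length of a list of $\lambda\omega$-Lipschitz hypotheses that recovers $\SigS$ to precision $0$, or $\infty$ if there is no such list.

\textbf{Property 1.}
For a positive integer $n$, the following are equivalent.

\hspace{10pt}(a) $\chi_\lambda(\SigS)\leq n$.

\hspace{10pt}(b) For each $\epsilon>0$, some list of $n$ hypotheses, all $\lambda\omega$-Lipschitz, recovers $\SigS$ to precision $\epsilon$.

\hspace{10pt}(c) Every finite subset of $\SigS$ is a union of $n$ sets that are $(A^{-1},\lambda\omega)$-Lipschitz.

\hspace{10pt}(d) $\SigS$ itself is such a union.

In particular, $\chi_1(\SigS)\geq w(\SigS)$. When the observations are bounded, Theorem~1 of \cite{jaw} supplies a finite training set for each of the sets in (d).

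\textbf{Property 2.}
Suppose that $M=1$, or that $A$ is linear and at most one eigenvalue of $\omega^2A^TA$, counted with multiplicity, is less than $1$. Then $\chi_1(\SigS)=w(\SigS)$ for every $\SigS$.

\textbf{Example.}
Let $A:\CC^2\to\CC$ be the first coordinate, let $\omega=\sqrt2$, and let $\SigS=\{(\zeta^2,\zeta):|\zeta|=1\}$. Two signals conflict exactly when $|\zeta+\zeta'|<1$, that is, when $\zeta$ and $\zeta'$ make an angle larger than $2\pi/3$. Hence $w(\SigS)=2$. Yet two continuous hypotheses never suffice. Each would be correct on a closed subset of the circle without antipodal pairs. Two such sets that cover the circle must be disjoint and nonempty, which contradicts connectedness.

\textbf{Definition 3.}
$\Phi_M(k,\lambda)$ is the supremum of $\chi_\lambda(\SigS)$ over all $N$, all $A:\R^N\to\R^M$, all $\omega>0$, and all $\SigS\subseteq\R^N$ with $w(\SigS)\leq k$.

\section{Characterization of List Recovery}

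Property~2 gives $\Phi_1(k,1)=k$. We now bound $\Phi_M$ for general $M$. The first lemma says that $k$ hypotheses would be enough if the observation space were organized as a tree.

\textbf{Lemma 1.}
\textit{Let $X\subset\R^N$ be finite with $w(X)\leq k$, and let $\Delta>0$. Let $(\cP_j)_{j\in\Z}$ be partitions of $X$ such that $\cP_j$ refines $\cP_{j+1}$ and the cells of $\cP_j$ have $\rho$-diameter at most $\Delta2^j$. Then $X$ has a coloring with $k$ colors such that, for every $j$, signals $x,x'$ of the same color in the same cell of $\cP_j$ satisfy $d(x,x')\leq4\Delta2^j$.}

Lemma~1 gives no control over two close observations that are separated by a cell boundary, and such separations can occur at arbitrarily many scales. The second lemma shows that each signal needs protection at only $\log_2k$ scales.

\textbf{Lemma 2.}
\textit{Let $X\subset\R^N$ be finite with $w(X)=k\geq2$, and let $m=\lfloor\log_2k\rfloor$. There are functions $r_1,\dots,r_m:X\to(0,\infty)$, each $1$-Lipschitz with respect to $D$, with the following property. If $x,x'\in X$ and $d(x,x')>3\rho(x,x')$, then}
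\begin{equation}
\tfrac14D(x,x')<r_i(z)\leq\tfrac54D(x,x')\quad\textit{for some $i$ and some }z\in\{x,x'\}. \label{radii}
\end{equation}

The two lemmas lead to the main result.

\textbf{Theorem 1.}
\textit{There is an absolute constant $C$ such that the following holds for every $A:\R^N\to\R^M$, every $k\geq2$, and every $\SigS\subseteq\R^N$ with $w(\SigS)\leq k$.}

\hspace{10pt}\textit{(i) If $\lambda\geq512\sqrt M$, then $\chi_\lambda(\SigS)\leq CM^3(\log_2k)^5\,k^{1+512M^{3/2}/\lambda}$.}

\hspace{10pt}\textit{(ii) If $\lambda\geq128\sqrt M(M\log_2k+2)$, then $\chi_\lambda(\SigS)\leq k(M\log_2k+2)$.}

At the price of a larger exponent, $\lambda$ can be taken arbitrarily close to $1$.

\textbf{Theorem 2.}
\textit{For every $M$ and every $\lambda>1$ there is $\beta=\beta(M,\lambda)$ such that $\Phi_M(k,\lambda)\leq k^\beta$ for all $k\geq1$.}

Theorem~2 and Property~1 characterize robust list recovery: a set is recovered by finitely many Lipschitz hypotheses if and only if its width is finite for some $\omega$. Moreover, the infimum of such $\omega$ equals the infimum of the Lipschitz constants of such lists.

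We next show that both the excess in the exponent and the restriction $\lambda>1$ are necessary, even for linear observations.

\textbf{Theorem 3.}
\textit{Let $A$ be linear, with $\dim\ker A\geq2$ and with second largest singular value at least $\sqrt2/\omega$.}

\hspace{10pt}\textit{(i) For every $\lambda\geq1$ and every power of two $k\geq2$, there is a finite set $X$ with $w(X)\leq k$ and $\chi_\lambda(X)\geq k^{1+1/(7\lambda)}$.}

\hspace{10pt}\textit{(ii) For every $n$, there is a finite set $X$ with $w(X)\leq2$ and $\chi_1(X)\geq n$.}

For a linear operator whose nonzero singular values are at least $\sqrt2/\omega$, we therefore have a dichotomy. If its rank or the dimension of its kernel is at most one, Property~2 shows that the test on $(k+1)$-tuples is exact. In every other case, both conclusions of Theorem~3 hold.

\textbf{Corollary 1.}
\textit{For $M\geq2$, $k\geq2$ and $\lambda\geq512\sqrt M$,}
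\begin{equation}
(k/2)^{1+1/(7\lambda)}\leq\Phi_M(k,\lambda)\leq CM^3(\log_2k)^5\,k^{1+512M^{3/2}/\lambda}. \label{both}
\end{equation}
\textit{For fixed $M\geq2$ and any sequence $\lambda_k\geq1$, we have $\Phi_M(k,\lambda_k)\leq k(\log k)^{O(1)}$ as $k\to\infty$ if and only if $\lambda_k=\Omega(\log k/\log\log k)$.}

\section{Comparison with Phase Retrieval}

The bounds in Theorem~1 depend on the number of measurements. Real phase retrieval shows that they must.

\textbf{Stable recovery up to sign \cite{bce,bcmn}}

Let $M=2N-1$, let $W\in\R^{M\times N}$ have every $N$ rows linearly independent, and let $Ax=|Wx|$, taken entrywise. Each entry of $Ax-Ax'$ equals, up to sign, the corresponding entry of $W(x-x')$ or of $W(x+x')$. One of these two cases occurs at least $N$ times. Hence there is $\kappa>0$ with
\begin{equation}
\min\{\|x-x'\|,\|x+x'\|\}\leq\kappa\|Ax-Ax'\|\quad\textrm{for all }x,x'\in\R^N. \label{phase}
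\end{equation}

\textbf{The width is two, but the list has length of order $M$}

Take $\omega=\sqrt3\kappa$. By \eqref{phase}, conflicting signals satisfy $\|x-x'\|>\sqrt3\|x+x'\|$, which forces the angle between them to exceed $2\pi/3$. Thus $w(\R^N)=2$, and Theorem~1(ii) gives a list of $2(M+2)$ Lipschitz hypotheses that recovers all of $\R^N$.

Conversely, each continuous hypothesis is correct on a closed subset of the unit sphere without antipodal pairs. By the Lusternik--Schnirelmann theorem, $N$ such sets cannot cover the sphere. So at least $N+1=(M+3)/2$ hypotheses are needed, whatever their Lipschitz constants. For $k=2$, the length in Theorem~1(ii) is therefore within a factor of $4$ of the optimum in this example.

\section{Conclusion}

A test on $(k+1)$-tuples of signals decides whether robust list recovery is possible. With two or more measurements it does so only after an increase of the Lipschitz constant, and a large increase by a factor $\lambda$ gives lists of worst-case length $k^{1+\Theta(1/\lambda)}$, up to logarithms.

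Two quantitative questions remain open. We have not determined how the coefficient of $1/\lambda$ depends on $M$. We also do not know whether the logarithmic factors in Theorem~1 can be removed, which for fixed $M$ would give lists of length $O(k)$ at $\lambda=O(\log k)$. Finally, our construction uses maximum cliques, and we make no claim about its computational cost.

\section*{Appendix}

Replacing $A$ by $\omega A$, we assume $\omega=1$. A pair of signals is \emph{bad} if $d>\lambda\rho$, and a coloring is \emph{proper} if no bad pair is monochromatic. The color classes of a proper coloring are $(A^{-1},\lambda)$-Lipschitz sets.

Put $e\triangleq d-\rho$, so that a conflict means $e>0$. The triangle inequalities for $d$ and $\rho$ give
\begin{equation}
|e(x,x')-e(u,u')|\leq D(x,u)+D(x',u'). \label{excess}
\end{equation}
Two sets \emph{fully conflict} if each point of one conflicts with each point of the other. Such sets are disjoint, and the width of their union is the sum of their widths. When a finite set $X$ is fixed, $B(x,r)$ denotes the closed $D$-ball in $X$.

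\textbf{Proof of Property 1.}
Clearly (a) implies (b). Assume (b), let $X\subseteq\SigS$ be finite, and choose $\epsilon>0$ so that $2\epsilon<d-\lambda\rho$ for all bad pairs in $X$. Color $x$ by an index $j$ with $\|G_j(Ax)-x\|\leq\epsilon$. Signals of the same color satisfy $d\leq2\epsilon+\lambda\rho$, so the coloring is proper and (c) holds. Next, (c) implies (d), because a graph is $n$-colorable if all its finite subgraphs are \cite{dbe}. Finally, on an $(A^{-1},\lambda)$-Lipschitz set the map $A$ has a $\lambda$-Lipschitz inverse. By Kirszbraun's theorem \cite{kirszbraun}, this inverse extends to $\R^M$ with the same constant. Hence (d) implies (a). \Q

\textbf{Proof of Property 2.}
By Property~1 we may assume that $\SigS$ is finite. If $M=1$, let $x\preceq x'$ mean $\|x'-x\|\leq Ax'-Ax$. This is a partial order whose chains are the $(A^{-1},1)$-Lipschitz sets and whose antichains are the cliques. By Dilworth's theorem, $\SigS$ is a union of $w(\SigS)$ chains.

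In the linear case, $\|x\|^2-\|Ax\|^2=\ell(x)^2-s(x)^2$ for a linear functional $\ell$ and a seminorm $s$. Let $x\prec x'$ mean $\ell(x'-x)>s(x'-x)$. This is a strict partial order whose chains are the cliques and whose antichains are the $(A^{-1},1)$-Lipschitz sets. By Mirsky's theorem, $\SigS$ is a union of $w(\SigS)$ antichains. \Q

\textbf{Proof of Lemma 1.}
Choose $j_0<j_1$ so that the cells of $\cP_{j_0}$ have $\rho$-diameter zero and $4\Delta2^{j_1}$ exceeds the $d$-diameter of $X$. For $j_0\leq j\leq j_1$ and each $P\in\cP_j$, choose a clique $K_P\subseteq P$ of maximum size. A cell of $\cP_{j_0}$ is itself a clique, so there $K_P=P$.

Let $P'\in\cP_{j-1}$ be contained in $P\in\cP_j$. Join $u\in K_{P'}$ to $v\in K_P$ if they do not conflict, which includes the case $u=v$. For $U\subseteq K_{P'}$, let $\Gamma(U)\subseteq K_P$ be the set of points joined to some point of $U$. The cliques $U$ and $K_P\setminus\Gamma(U)$ fully conflict, so their disjoint union is a clique in $P$. The maximality of $|K_P|$ gives $|U|\leq|\Gamma(U)|$. By Hall's marriage theorem, there is an injection $K_{P'}\to K_P$ that sends each point to one joined to it. It moves each point by $d\leq\rho\leq\Delta2^j$. Fix one such injection for each pair $P',P$.

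Composing the injections gives, for each $x\in X$, a sequence $x=x_{j_0},\dots,x_{j_1}$, where $x_j$ lies in the chosen clique of the cell of $\cP_j$ containing $x$. Summing the moves gives $d(x,x_j)\leq2\Delta2^j$. Number the points of each chosen clique of level $j_1$ by distinct elements of $\{1,\dots,k\}$, and color $x$ by the number of $x_{j_1}$.

Let $x,x'$ have the same color and lie in the same cell of $\cP_j$, with $j_0\leq j\leq j_1$. Then $x_{j_1}=x'_{j_1}$. From level $j$ upward both sequences use the same injections, so $x_j=x'_j$ and $d(x,x')\leq4\Delta2^j$. For $j<j_0$, the case $j=j_0$ gives $x=x'$. For $j>j_1$ there is nothing to prove. \Q

\textbf{Proof of Lemma 2.}
Define
\[
r_i(x)\triangleq\min\{r\geq0: w(B(x,r))\geq2^i\},\qquad i=1,\dots,m.
\]
These numbers are positive because $B(x,0)=\{x\}$. Each $r_i$ is $1$-Lipschitz because $B(x,r)\subseteq B(x',r+D(x,x'))$.

Suppose $d(x,x')>3\rho(x,x')$ and write $R=D(x,x')$. Then $e(x,x')>R/2$, so by \eqref{excess} the balls $B(x,R/4)$ and $B(x',R/4)$ fully conflict. Let $z\in\{x,x'\}$ be the center of one with the smaller width, and define $i\geq1$ by
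\[
2^{i-1}\leq w(B(z,R/4))<2^i.
\]
The union of the two balls has width at least $2^i$ and lies in $B(z,5R/4)$. Hence $i\leq m$ and $R/4<r_i(z)\leq5R/4$. \Q

\textbf{Proof of Theorem 1.}
By Property~1 it suffices to color a finite set $X\subseteq\SigS$ properly. A set of width $1$ needs one color, and the bounds are monotone in $k$, so we may assume $w(X)=k\geq2$. Take $m$ and $r_i$ from Lemma~2. Define integers $j_i(x)$, the \emph{levels} of $x$, by
\begin{equation}
8\sqrt M\,2^{j_i(x)}\leq r_i(x)<16\sqrt M\,2^{j_i(x)},\qquad i=1,\dots,m. \label{levels}
\end{equation}

\emph{Step 1: padded signals need only $k$ colors.}
A \emph{hierarchy} is a sequence $(\cP_j)_{j\in\Z}$ of partitions of $\R^M$ such that $\cP_j$ refines $\cP_{j+1}$ and each cell of $\cP_j$ lies in a cube of side $2^j$. Let $\epsilon\geq64\sqrt M/\lambda$. Call $x\in X$ \emph{padded} if, for each of its levels $j$, the open ball of radius $\epsilon2^j$ about $Ax$ lies in one cell of $\cP_j$.

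Pull the hierarchy back to $X$ and apply Lemma~1 with $\Delta=\sqrt M$. We claim that the resulting coloring is proper on the padded signals. Suppose that $x,x'$ form a bad pair of padded signals of the same color, and write $d,\rho,D$ for their distances. Since $\lambda\geq3$, we may assume that \eqref{radii} holds with $z=x$. For $j=j_i(x)$,
\[
\rho<\frac D\lambda<\frac{4r_i(x)}\lambda<\frac{64\sqrt M}{\lambda}\,2^j\leq\epsilon2^j.
\]
So $Ax$ and $Ax'$ lie in the same cell of $\cP_j$, and Lemma~1 gives $d\leq4\sqrt M2^j\leq r_i(x)/2\leq5D/8$. But $d>3\rho$ means $d>3D/4$. This contradiction proves the claim.

It remains to find a small family of hierarchies such that each signal is padded in one of them. Each hierarchy then receives its own $k$ colors.

\emph{Step 2: shifted grids, and part (ii).}
Let $p$ be the odd integer with $Mm<p\leq Mm+2$. Let $T$ be an integer larger than all levels to which \eqref{shift} is applied below. For $u=0,\dots,p-1$, let grid $u$ be the hierarchy of half-open dyadic cubes translated by $(2^Tu/p)(1,\dots,1)$.

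For $J\leq T$, multiplication by $2^{T-J}$ permutes the residues modulo $p$. Hence the $p$ sets $2^Tu/p+2^J\Z$ partition $(2^J/p)\Z$, and a real number is at distance less than $2^J/(2p)$ from at most one of them. Since $Mm<p$, we conclude:
\begin{equation}
\parbox{0.85\textwidth}{Given $y\in\R^M$ and at most $m$ integers $J\leq T$, there is one grid $u$ in which, for each of these $J$, the open ball of radius $2^J/(2p)$ about $y$ lies in a single cube of side $2^J$.} \label{shift}
\end{equation}
If $\lambda\geq128\sqrt Mp$, we may take $\epsilon=1/(2p)$. Every signal is then padded in one of the $p$ grids, so $pk$ colors suffice. This proves (ii).

Since $p\leq3Mm$, it also proves (i) when $\lambda>512M^{3/2}m$. From now on assume $512\sqrt M\leq\lambda\leq512M^{3/2}m$. Set
\begin{equation}
h\triangleq\Big\lfloor\log_2\frac{\lambda}{64\sqrt M}\Big\rfloor,\qquad \epsilon\triangleq2^{-h},\qquad g\triangleq\lceil\log_2(8Mm)\rceil,\qquad H\triangleq2g(m+1).
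\end{equation}
Then $3\leq h\leq g$, $2^g\geq2p$, and $64\sqrt M/\lambda\leq\epsilon<128\sqrt M/\lambda$.

\emph{Step 3: coarse cubes.}
An integer is at distance less than $g$ from at most one multiple of $2g$. So for each $x$, one of the $m+1$ offsets $a\in\{0,2g,\dots,2gm\}$ puts all levels of $x$ at distance at least $g$ from $a+H\Z$. For each level $j$ of $x$ there is then $J\in a+H\Z$ with
\begin{equation}
J-H+g\leq j\leq J-g. \label{block}
\end{equation}
Apply \eqref{shift} to $y=Ax$ and these values of $J$ to choose $u$. Since $\epsilon2^j\leq2^{J-g}\leq2^J/(2p)$, the open ball of radius $\epsilon2^j$ about $Ax$ lies in one cube of side $2^J$ of grid $u$.

The choices $(a,u)$ split $X$ into at most $(m+1)p$ classes. Fix one class $X'$, keeping the levels defined from $X$, and translate the observations so that grid $u$ is the standard dyadic grid. A \emph{coarse cube} is a dyadic cube of side $2^J$ with $J\in a+H\Z$. A signal $x\in X'$ \emph{uses} such a cube if the cube contains $Ax$ and some level $j$ of $x$ satisfies \eqref{block}.

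\emph{Step 4: labels.}
We label the coarse cubes with $3km+1$ labels so that distinct cubes used by the same signal have distinct labels.

Let $Q$ be a used cube of side $2^J$, and let $Z$ be a maximal clique in $X_Q\triangleq\{x\in X':Ax\in Q\}$. Each $x\in X_Q$ fails to conflict with some $z\in Z$, possibly $z=x$. For this $z$,
\[
|r_i(x)-r_i(z)|\leq D(x,z)\leq2\rho(x,z)\leq2\sqrt M\,2^J.
\]
If $j_i(x)>J$, the right side is at most $r_i(x)/8$ by \eqref{levels}, and so $|j_i(x)-j_i(z)|\leq1$. As $|Z|\leq k$, the signals of $X_Q$ have at most $3km$ different levels above $J$ in total. Therefore at most $3km$ larger coarse cubes share a user with $Q$. Label the finitely many used cubes greedily, in order of decreasing size, and give all other coarse cubes the label $1$.

\emph{Step 5: a random hierarchy.}
For each label $\ell$, choose $\theta_\ell\in\{0,\dots,2^H-1\}^M$ uniformly and independently. For $J\in a+H\Z$, let $\cP_J$ consist of the coarse cubes of side $2^J$. For $J-H<j<J$, obtain $\cP_j$ by cutting each coarse cube of side $2^J$ along the dyadic grid of side $2^j$ translated by $2^{J-H}\theta_\ell$, where $\ell$ is the label of that cube. The translations lie in $2^{J-H}\Z^M$, so they cut no coarse cube of side $2^{J-H}$. Thus $(\cP_j)$ is a hierarchy.

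Let $j$ be a level of $x\in X'$, let $J$ be as in \eqref{block}, and let $\ell$ be the label of the coarse cube of side $2^J$ containing $Ax$. Put
\[
t\triangleq j-J+H\in[h,H],\qquad v\triangleq\lfloor2^{H-J}Ax\rfloor\bmod2^H,
\]
with the floor taken coordinatewise. For a coordinate $c$, write $(v-\theta_\ell)_c\bmod2^H=\sum_{s=0}^{H-1}b_s2^s$. The digits $b_s$ are independent fair bits. The fractional part of $2^{-j}(Ax-2^{J-H}\theta_\ell)_c$ has leading binary digits $b_{t-1},\dots,b_{t-h}$. If these are not all equal, the fractional part lies in $[\epsilon,1-\epsilon)$. Call $x$ \emph{accepted} if these digits are not all equal for each of its $m$ levels and each of the $M$ coordinates. Together with Step~3, this shows that an accepted signal is padded.

Each of the $Mm$ conditions has probability $1-2\epsilon$, and each is an increasing function of the bits $b_s+b_{s+1}\bmod2$. Taken over all $s$, all coordinates and all cubes used by $x$, these bits are independent, because the cubes have distinct labels. By Harris's inequality \cite{harris}, increasing events in independent bits are positively correlated. Using $1-2\epsilon\geq2^{-4\epsilon}$ for $\epsilon\leq1/4$, we obtain
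\begin{equation}
\Pr[x\textrm{ is accepted}]\geq(1-2\epsilon)^{Mm}\geq k^{-4\epsilon M}\geq\tau\triangleq k^{-512M^{3/2}/\lambda}. \label{accept}
\end{equation}

\emph{Step 6: counting.}
As an event in the variables $\theta_\ell$, the acceptance of $x$ is determined by the $m$ triples $(\ell,t,v)$. So, however large $X'$ is, the number of distinct acceptance events is at most
\[
F\triangleq\big((3km+1)H2^{HM}\big)^m.
\]
Since $k<2^{m+1}$ and $g=O(Mm)$, we have $\ln F=O(mHM)=O(M^2m^3)$. Draw $n=\lfloor\tau^{-1}\ln F\rfloor+1$ independent hierarchies. By \eqref{accept}, the probability that some signal of $X'$ is never accepted is at most $F\exp(-\tau n)<1$. Hence there are $n$ hierarchies such that each signal of $X'$ is padded in one of them. Summing over the classes and applying Step~1, we color $X$ properly with
\[
(m+1)p\cdot n\cdot k=O(M^3m^5)\,k/\tau
\]
colors. This proves (i). \Q

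\textbf{Proof of Theorem 2.}
The case $k=1$ is immediate, and again it suffices to treat finite sets. Let $\lambda_0=512\sqrt M$. Theorem~1(i) splits a set of width at most $k$ into $k^{O_M(1)}$ sets on which $d\leq\lambda_0\rho$. It is therefore enough to find an integer $\beta=\beta(M,\lambda)$ such that every finite $X$ on which
\begin{equation}
\rho\leq D\leq(1+\lambda_0)\rho \label{bilip}
\end{equation}
has a proper coloring with $w(X)^\beta$ colors. We use induction on $k=w(X)$, and let $k\geq2$. Put
\[
\eta\triangleq\frac{\lambda-1}{\lambda+1},\qquad\delta\triangleq\frac\eta{15},\qquad\gamma\triangleq\frac{\delta\eta}3.
\]
A pair is bad exactly when $e>\eta D$.

Let $r(x)\triangleq\min\{r\geq0:w(B(x,r))>k/2\}$. This function is positive and $1$-Lipschitz for $D$. Two sets of width greater than $k/2$ cannot fully conflict, so \eqref{excess} gives
\begin{equation}
e(x,x')\leq r(x)+r(x')\quad\textrm{for all }x,x'\in X. \label{heavy}
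\end{equation}
Partition $X$ into pieces $P_1,P_2,\dots$ as follows. Let $z_s$ maximize $r$ among the points not yet assigned, put $R_s=r(z_s)$, and let $P_s$ consist of the unassigned points of $B(z_s,\delta R_s)$. Then $R_1\geq R_2\geq\cdots$, each piece has width at most $k/2$, and $D(z_s,z_t)>\delta R_s$ for $s<t$.

Fix $t$, and let $I$ be the set of $s<t$ for which there is a bad pair between $P_s$ and $P_t$. For $s\in I$, moving the two points of that pair to $z_s$ and $z_t$ changes each of $e$ and $D$ by at most $2\delta R_s$. With \eqref{heavy}, this gives
\begin{equation}
\eta D(z_s,z_t)-4\delta R_s\leq e(z_s,z_t)\leq2R_s,\qquad\textrm{and so}\qquad D(z_s,z_t)\leq3R_s/\eta. \label{near}
\end{equation}

Suppose $s,s'\in I$ and $R_{s'}\leq\gamma R_s$. Then $R_t\leq R_s/2$, so $D(z_s,z_t)\geq R_s-R_t\geq R_s/2$. By \eqref{near}, $e(z_s,z_t)\geq(\eta/2-4\delta)R_s$. Also by \eqref{near}, each point of $P_{s'}$ is within $D$-distance $\delta R_{s'}+3R_{s'}/\eta\leq2\delta R_s$ of $z_t$. Hence \eqref{excess} gives
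\[
e(u,u')\geq(\eta/2-7\delta)R_s>0\quad\textrm{for all }u\in P_s,\ u'\in P_{s'}.
\]
That is, $P_s$ and $P_{s'}$ fully conflict.

For any $R>0$, the centers $z_s$ with $s\in I$ and $\gamma R<R_s\leq R$ lie in $B(z_t,3R/\eta)$ and are more than $\delta\gamma R$ apart in $D$. By \eqref{bilip} and a volume comparison in $\R^M$, their number is at most some integer $K=K(M,\lambda)$. List $I$ in increasing order and split it by position modulo $K$. Any $s<s'$ in the same part satisfy $R_{s'}\leq\gamma R_s$. So the pieces in one part pairwise fully conflict, and their widths add up to at most $k$. Choosing $\beta$ with $2^{\beta-1}\geq K+1$, we get
\[
\sum_{s\in I\cup\{t\}}w(P_s)^\beta\leq(k/2)^{\beta-1}(K+1)k\leq k^\beta.
\]
We can therefore go through the pieces in order and give each $P_t$ a set of $w(P_t)^\beta$ colors from $\{1,\dots,k^\beta\}$, disjoint from the sets given to the $P_s$ with $s\in I$. By induction, each piece has a proper coloring with its own colors. Together these form a proper coloring of $X$. \Q

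\textbf{Proof of Theorem 3.}
Let $V:\CC\to\ker A$ be a real-linear isometric embedding. The two leading right singular vectors of $A$ give a real-linear map $U:\CC\to(\ker A)^\perp$ with $\|AUy\|=|y|$ and $\|Uy\|\leq|y|/\sqrt2$.

\emph{Part (i).}
Let $n$ be the least odd integer with $n\geq2\pi\lambda$, so that $n<9\lambda$. Put
\[
X_1\triangleq\{U(\zeta^2)+\tfrac12V(\zeta):\zeta^n=1\}.
\]
The signals given by $\zeta\neq\zeta'$ satisfy
\[
\rho=|\zeta-\zeta'|\,|\zeta+\zeta'|,\qquad\tfrac14|\zeta-\zeta'|^2\leq d^2\leq\tfrac12\rho^2+\tfrac14|\zeta-\zeta'|^2.
\]
If $d\geq\rho$, then $|\zeta+\zeta'|<1$, so the angle between $\zeta$ and $\zeta'$ exceeds $2\pi/3$. Thus no three points of $X_1$ pairwise satisfy $d\geq\rho$. If the angle is $\pi(n-1)/n$, then $|\zeta+\zeta'|=2\sin(\pi/(2n))<1/(2\lambda)$, and the pair is bad. These pairs form a cycle of length $n$, since $(n-1)/2$ is coprime to $n$. So a subset of $X_1$ without bad pairs has at most $(n-1)/2$ points.

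Define $X_{t+1}\triangleq\bigcup_{x\in X_1}(x+\alpha_tX_t)$ with $\alpha_t>0$ small. As in Property~2 of \cite{jaw}, linearity shows that each copy $x+\alpha_tX_t$ has the same conflicts and bad pairs as $X_t$. For small $\alpha_t$, the copies are disjoint, and continuity gives two further facts. If $d(x,x')<\rho(x,x')$, there are no conflicts between the copies at $x$ and $x'$. If $x,x'$ is a bad pair, all pairs between these copies are bad.

By induction, $|X_t|=n^t$, $w(X_t)\leq2^t$, and a subset of $X_t$ without bad pairs has at most $((n-1)/2)^t$ points. For $k=2^t$ it follows that
\[
\chi_\lambda(X_t)\geq2^t\Big(\frac n{n-1}\Big)^t\geq k\exp(t/n)\geq k^{1+1/(9\lambda\ln2)}\geq k^{1+1/(7\lambda)}.
\]

\emph{Part (ii).}
Here $\lambda=1$, so the bad pairs are the conflicts. On $U\CC\oplus V\CC$, the quadratic form $\|x\|^2-\|Ax\|^2$ has signature $(2,2)$. We may therefore identify this space with the real $2\times2$ matrices in such a way that $x,x'$ conflict exactly when $\det(x-x')>0$. A \emph{direction} is a matrix
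\[
\nu(s,t)\triangleq\begin{pmatrix}1&t\\ s&st\end{pmatrix},\qquad s,t\in\R.
\]
Since a direction $\nu$ is singular, $f_\nu(x)\triangleq\det(x-\nu)-\det x$ is a nonzero linear functional of $x$. For $\nu=\nu(s,t)$, $\nu'=\nu(s',t')$ and $R\in\R$,
\begin{equation}
\det(x-R\nu)=\det x+Rf_\nu(x),\qquad f_\nu(\nu')=\det(\nu-\nu')=-(s-s')(t-t'). \label{det}
\end{equation}
Call $\nu,\nu'$ \emph{compatible} if the last quantity is negative. A \emph{probe} is a pair $P=(\nu,c)$ with $c\in\R$, and it \emph{sees} $x$ if $f_\nu(x)>c$. An \emph{$n$-configuration} consists of a finite set $X$ with $w(X)\leq2$ and finitely many probes, such that:

\hspace{10pt}(1) the probes have pairwise compatible directions, and $f_\nu(x)\neq c$ for each probe $(\nu,c)$ and each $x\in X$;

\hspace{10pt}(2) no probe sees two conflicting points of $X$;

\hspace{10pt}(3) in every proper coloring of $X$, some probe sees at least $n$ colors.

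One point with one probe that sees it is a $1$-configuration. It suffices to turn an $n$-configuration into an $(n+1)$-configuration.

\emph{Step 1: an enlarged set $X^+$.}
For each probe $P$ we add a point $v_P$ and a probe $P^*$ with the following properties. The point $v_P$ conflicts exactly with the points of $X$ seen by $P$, no old probe sees a new point, $P^*$ sees only $v_P$, and (1) still holds.

For $P=(\nu(s,t),c)$ and $\delta>0$, put $\tilde\nu_P=\nu(s+2\delta,t+\delta)$ and $\nu^*_P=\nu(s+\delta,t+2\delta)$. Both are compatible with $\nu(s,t)$, while $f_{\nu_P^*}(\tilde\nu_P)=\delta^2>0$. Fix $\delta$ so small that directions coming from different probes are compatible, and that $f_{\tilde\nu_P}-c$ has the same sign as $f_{\nu(s,t)}-c$ at each point of $X$. Let $P^*=(\nu_P^*,c^*)$ with $c^*>\max_Xf_{\nu_P^*}$. Choose $b_P$ with $f_{\tilde\nu_P}(b_P)=c$, and let $v_P=R\tilde\nu_P+b_P$. By \eqref{det}, as $R\to\infty$,
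\begin{align*}
\det(x-v_P)&=R\,(f_{\tilde\nu_P}(x)-c)+O(1)&&(x\in X),\\
\det(v_P-v_{P'})&=R^2\det(\tilde\nu_P-\tilde\nu_{P'})+O(R)&&(P'\neq P),\\
f_\mu(v_P)&=Rf_\mu(\tilde\nu_P)+O(1)&&(\mu\textrm{ the direction of an old or new probe}).
\end{align*}
The second expression tends to $-\infty$. The third tends to $+\infty$ for $\mu=\nu_P^*$ and to $-\infty$ otherwise. So a large $R$ gives the stated properties. By (2), the enlarged set $X^+$ has width at most $2$, and its probes satisfy (2).

\emph{Step 2: locations for copies.}
Return to the original configuration. For a probe $P=(\nu,c)$ with $\nu=\nu(s,t)$, choose $b$ with $f_\nu(b)=c$ and put
\[
E\triangleq\begin{pmatrix}0&1\\1&s+t\end{pmatrix},\qquad o_P\triangleq R^3\nu+R^2E+b.
\]
Here $\det E=-1$ and $f_\nu(E)=f_\nu(\nu)=0$, so $f_\nu(o_P)=c$. For $x\in X$ and another probe $P'=(\nu',c')$, as $R\to\infty$,
\begin{align*}
\det(x-o_P)&=-R^4+O(R^3),\\
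\det(o_P-o_{P'})&=R^6\det(\nu-\nu')+O(R^5),\\
f_{\nu'}(o_P)&=R^3f_{\nu'}(\nu)+O(R^2).
\end{align*}
All three tend to $-\infty$. Fix $R$ so that the first two are negative and the third is less than $c'$, for all $x$ and all $P\neq P'$.

\emph{Step 3: placing the copies.}
For $P=(\nu(s,t),c)$ and a new parameter $\delta>0$, let
\[
Lx\triangleq\begin{pmatrix}1&0\\ s&\delta\end{pmatrix}x\begin{pmatrix}1&t\\0&\delta\end{pmatrix}.
\]
The map $L$ multiplies determinants by $\delta^2$ and sends $\nu(s',t')$ to $\nu(s+\delta s',t+\delta t')$. Make a copy of $X^+$ and its probes by
\[
x\mapsto o_P+\delta Lx,\qquad(\mu,c')\mapsto\big(L\mu,\ f_{L\mu}(o_P)+\delta^3c'\big).
\]
This preserves conflicts and compatibility. It also preserves the sign of $f_\mu(x)-c'$, because $f_{L\mu}(Lx)=\delta^2f_\mu(x)$. As $\delta\to0$, all points of the copy tend to $o_P$, and all its probes tend to $P$.

The new configuration consists of $X$ and one such copy for each original probe. Its probes are those of the copies only. For small $\delta$, Step~2 shows that there are no conflicts between different copies, or between a copy and $X$. A probe of the copy at $o_P$ sees what it saw before in its own copy, sees in $X$ exactly what $P$ saw, and sees nothing in the other copies. All these inequalities are strict, and directions from different copies are compatible. So the width is at most $2$, and (1) and (2) hold.

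Take a proper coloring of the new set. Some original probe $P$ sees a set $I\subseteq X$ with at least $n$ colors. The copy at $o_P$ contains a copy of the original configuration, in which some probe $P'$ sees a set $I'$ with at least $n$ colors. In the new configuration, $P'$ sees $I\cup I'$. If this set has more than $n$ colors, we are done. Otherwise $I$ and $I'$ have the same $n$ colors. The point $v_{P'}$ of this copy conflicts with all of $I'$, so it has a further color. The probe $(P')^*$ of this copy sees $I\cup\{v_{P'}\}$, which has $n+1$ colors. This proves (3) for $n+1$. \Q

\textbf{Proof of Corollary 1.}
The upper bound in \eqref{both} is Theorem~1(i). For the lower bound, apply Theorem~3(i) to the coordinate projection $\R^{M+2}\to\R^M$, with $\omega=\sqrt2$ and the largest power of two not exceeding $k$. This bound holds for all $\lambda\geq1$. Thus, for fixed $M$, the quantity $\log(\Phi_M(k,\lambda)/k)$ is at least $(\log k)/(7\lambda)-O(1)$, and for $\lambda\geq512\sqrt M$ it is $O((\log k)/\lambda+\log\log k)$ as $k\to\infty$. The last assertion follows. \Q

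\small
\begin{thebibliography}{99}

\bibitem{acp} G.~Alberti, M.~Cs\"ornyei and D.~Preiss. Structure of null sets in the plane and applications. In \emph{European Congress of Mathematics}, Eur. Math. Soc., 2005.

\bibitem{bce} R.~Balan, P.~Casazza and D.~Edidin. On signal reconstruction without phase. \emph{Appl. Comput. Harmon. Anal.} 20, 2006.

\bibitem{bcmn} A.~S.~Bandeira, J.~Cahill, D.~G.~Mixon and A.~A.~Nelson. Saving phase: injectivity and stability for phase retrieval. \emph{Appl. Comput. Harmon. Anal.} 37, 2014.

\bibitem{blmn} Y.~Bartal, N.~Linial, M.~Mendel and A.~Naor. On metric Ramsey-type phenomena. \emph{Ann. of Math.} 162, 2005.

\bibitem{dbe} N.~G.~de Bruijn and P.~Erd\H{o}s. A colour problem for infinite graphs and a problem in the theory of relations. \emph{Indag. Math.} 13, 1951.

\bibitem{burling} J.~P.~Burling. \emph{On coloring problems of families of polytopes}. PhD thesis, University of Colorado, 1965.

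\bibitem{chan} T.~M.~Chan. Approximate nearest neighbor queries revisited. \emph{Discrete Comput. Geom.} 20, 1998.

\bibitem{dilworth} R.~P.~Dilworth. A decomposition theorem for partially ordered sets. \emph{Ann. of Math.} 51, 1950.

\bibitem{mcl} A.~Guzm\'an-Rivera, D.~Batra and P.~Kohli. Multiple choice learning: learning to produce multiple structured outputs. In \emph{NIPS}, 2012.

\bibitem{harris} T.~E.~Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56, 1960.

\bibitem{jaw} H.~Jiang, J.-H.~Ahn and X.~Wang. Lipschitz learning for signal recovery. arXiv:1910.02142, 2019.

\bibitem{kirszbraun} M.~D.~Kirszbraun. \"Uber die zusammenziehende und Lipschitzsche Transformationen. \emph{Fund. Math.} 22, 1934.

\bibitem{marchese} A.~Marchese. A covering theorem for singular measures in the Euclidean space. arXiv:1705.05141, 2017.

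\bibitem{matousek} J.~Matou\v{s}ek. A lower bound on the size of Lipschitz subsets in dimension 3. \emph{Combin. Probab. Comput.} 12, 2003.

\bibitem{mn} M.~Mendel and A.~Naor. Ramsey partitions and proximity data structures. \emph{J. Eur. Math. Soc.} 9, 2007.

\bibitem{mirsky} L.~Mirsky. A dual of Dilworth's decomposition theorem. \emph{Amer. Math. Monthly} 78, 1971.

\bibitem{nt} A.~Naor and T.~Tao. Scale-oblivious metric fragmentation and the nonlinear Dvoretzky theorem. arXiv:1003.4013, 2010.

\bibitem{pawlik} A.~Pawlik, J.~Kozik, T.~Krawczyk, M.~Laso\'n, P.~Micek, W.~T.~Trotter and B.~Walczak. Triangle-free intersection graphs of line segments with large chromatic number. \emph{J. Combin. Theory Ser. B} 105, 2014.

\bibitem{schioppa} A.~Schioppa. Unrectifiable normal currents in Euclidean spaces. arXiv:1608.01635, 2016.

\bibitem{szabo} T.~Szab\'o and G.~Tardos. A multidimensional generalization of the Erd\H{o}s--Szekeres lemma on monotone subsequences. \emph{Combin. Probab. Comput.} 10, 2001.

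\bibitem{tomon} I.~Tomon. Ramsey properties of semilinear graphs. arXiv:2102.12464, 2021.

\end{thebibliography}

\end{document}
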